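# The Additive Price of Outliers and Colors in Deletion-Closed Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a deletion-closed class of set systems on which Set Cover has a $\beta$-approximation relative to the natural LP. Bajpai, Chekuri and Kulkarni showed that any fixed number $r$ of partial covering constraints can then be met with ratio $\frac{e}{e-1}(\beta+1)+\epsilon$. We determine the order of the unavoidable loss. For fixed $r$ and $\beta$, a randomized algorithm achieves $\beta+\ln\beta+O(1)$. Our main result is a lower bound. For every large $\beta$ there is such a class on which the ratio $\beta+\frac12\ln\beta-3\ln\ln\beta$ is unattainable, assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. This holds for one constraint and unit costs, and it holds unconditionally as an integrality gap. Under these assumptions, the worst-case threshold is therefore $\beta+\Theta(\log\beta)$ for every fixed $r$.

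If the rounding is also Lagrangian multiplier preserving, we obtain $\beta+\ln r+O(1)$. For even $r\ge4$ and suitable large $\beta$, we give such a class with integrality gap at least $\beta+\frac12\ln r-1$.

## 1 Introduction

Set Cover (SC) asks for a cheapest collection of sets whose union is a given universe. Its approximation threshold is logarithmic in general [Fei98], but many structured classes do better by rounding the natural LP. In Partial Set Cover (PartialSC), a given number of elements, the *outliers*, may stay uncovered. Colorful Set Cover (ColorSC) gives each of $r$ groups of elements its own requirement. The Covering Coverage Functions problem (CCF) also allows weights on the elements.

On two basic classes, outliers cost essentially nothing. If each element lies in at most $f$ sets, ColorSC with fixed $r$ has an $(f+\epsilon)$-approximation [BBB23]. If each set has at most $\Delta$ elements, the greedy bound $H_\Delta$ extends to PartialSC [Sla97].

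Inamdar and Varadarajan [IV18] gave a general transfer theorem. Call a class *$\beta$-roundable* if it is closed under deleting sets and elements and has an LP-relative $\beta$-approximation for SC. They obtained ratio $2\beta+2$ for PartialSC on every such class. Chekuri et al. [CIQ+22] improved this to $\frac e{e-1}(\beta+1)$. Bajpai, Chekuri and Kulkarni [BCK25] extended that ratio, up to $\epsilon$, to CCF with any fixed $r$.

These results leave two questions. How much of the loss is real? And can several constraints be harder than one?

**The price of outliers.** Let $\rho(\beta)$ be the solution $\rho>1$ of $\rho=\beta+1+\ln\rho$. Then $\rho(\beta)=\beta+\ln\beta+1+o(1)$.

**Theorem 1.1.** *Fix $r$, $\beta\ge1$ and $\epsilon>0$. On every $\beta$-roundable class, CCF has a randomized polynomial-time $(\rho(\beta)+\epsilon)$-approximation.*

This follows from the approach of [BCK25] with a different threshold. The logarithm comes from independent sampling, so it might seem to be an artifact of that method. Our main theorem shows that it is necessary.

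**Theorem 1.2.** *For every sufficiently large $\beta$ there is a $\beta$-roundable class with the following properties for unit-cost PartialSC, where*
$$g(\beta)=\beta+\tfrac12\ln\beta-3\ln\ln\beta .$$

1. *The natural LP has asymptotic integrality gap at least $g(\beta)$.*
2. *Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm has ratio $g(\beta)$.*

**The price of colors.** Many LP-based algorithms have the stronger *Lagrangian multiplier preserving* (LMP) guarantee, defined in Section 2. In that case the additive loss can be bounded in terms of $r$ alone.

**Theorem 1.3.** *Fix $r$, $\beta\ge1$ and $\epsilon>0$. On every $\beta$-LMP class, CCF has a randomized polynomial-time approximation with ratio*
$$\beta+1+(1+1/r)\ln(r+1)+\epsilon .$$

**Theorem 1.4.** *For every even $r\ge4$ and every sufficiently large multiple $\beta$ of $r$, there is a $\beta$-LMP class on which ColorSC with $r$ colors has asymptotic integrality gap at least $\beta+\frac12\ln r-1$.*

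**Implications.** Under the stated complexity assumptions, no general transfer from SC to PartialSC achieves $\beta+O(1)$. To our knowledge, no lower bound on the additive loss that grows with $\beta$ was known.

Theorem 1.3 has an LP-relative form (Lemma 3.2), which gives two unconditional separations.

- The class in Theorem 1.2 is $\beta$-roundable but is not $(g(\beta)-3)$-LMP.
- The class in Theorem 1.4 has asymptotic gap at most $\beta+2.39$ with one constraint, and at least $\beta+\frac12\ln r-1$ with $r$ constraints. So a fixed number of constraints can be worse than one for the LP on the same class.

We do not determine the coefficient of $\ln\beta$, which lies between $\frac12$ and $1$. Theorem 1.4 is an integrality gap only, not a hardness result.

**Summary of Technical Contributions.** The lower bound needs two obstructions on the same sets, so that their costs add for PartialSC. For SC their costs must not add, whatever the costs of the sets and whichever elements are deleted.

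We arrange the sets in groups around an odd cycle. *Edge elements* force a solution to buy just over half of the groups almost entirely. They can be covered by a threshold rounding that picks a set of LP value $x$ with probability $\beta x$ for $x\le1/f$, where $f\approx2\beta$. Above $1/f$, this probability grows with a strictly smaller slope.

*Sparse elements* lie in slightly fewer than $f$ sets. To cover one fully, an LP solution must exceed $1/f$ on some of its sets. The saving from the smaller slope then pays for covering it. With outliers, the uniform value $1/f$ already covers nearly all of each sparse element and produces no saving. An integral solution must pay about $\ln\beta$ times the LP cost of the groups that it did not buy.

**Other Related Work.** Könemann, Parekh and Segev [KPS11] turn a $\beta$-LMP algorithm into a $(\frac43\beta+\epsilon)$-approximation for PartialSC. Mestre [Mes08] showed that $\frac43$ is optimal for algorithms that use Lagrangian relaxation and the LMP algorithm as a black box. Theorem 1.3 with $r=1$ is better for $\beta\ge8$. It lies outside Mestre's model because it also samples from the LP of an explicit set system.

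Our constructions use several known ideas. Complementary random thresholds come from vertex cover in partite hypergraphs [Lov75, AHK96]. The edge test follows the Unique Games reductions for hypergraph covering [BK10, KMTV11], and the decoding is that of [KKMO07]. The sparse test is modeled on the partition systems of [Fei98]. Reducing degrees by sampling follows [Tre01].

**Organization.** Section 2 gives definitions. Section 3 proves Theorems 1.1 and 1.3. Section 4 defines and rounds the lower-bound classes. Section 5 proves the integrality gaps, and Section 6 proves hardness.

## 2 Notation and Preliminaries

### 2.1 Problem Definitions

**Definition 2.1 (CCF).** The input is a set system $(\mathcal U,\mathcal S)$ with $m$ sets, costs $c\ge0$, a matrix $A\in\mathbb R_{\ge0}^{r\times\mathcal U}$, and requirements $b_1,\dots,b_r$. The goal is a cheapest subcollection such that $\sum_{j\text{ covered}}A_{ij}\ge b_i$ for all $i$.

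ColorSC is the case of a $0/1$ matrix. PartialSC is the case of one all-ones row, and its *outlier budget* is $|\mathcal U|-b_1$.

Write $x(j)=\sum_{S\ni j}x_S$, $c(x)=\sum_Sc_Sx_S$ and $c_{\max}=\max_Sc_S$. The natural LP is
$$\min\{c(x):\ x(j)\ge z_j\ \ \forall j,\quad Az\ge b,\quad 0\le z\le1,\quad x\ge0\}.$$

A class is *deletion-closed* if removing a set or an element preserves membership. As with geometric classes, members may come with a representation, which is inherited under deletion.

**Definition 2.2.** A deletion-closed class is:

- *$\beta$-roundable* if a randomized polynomial-time algorithm, given a member, costs $c$, and $x\ge0$ with $x(j)\ge1$ for all $j$, returns a cover of expected cost at most $\beta c(x)$;
- *$\beta$-LMP* if such an algorithm, given a member, costs $c$, penalties $\pi\ge0$ and any $x\ge0$, returns a collection $\mathcal T$ with
$$\mathbb E\Big[c(\mathcal T)+\beta\sum_{j\text{ uncovered}}\pi_j\Big]\le\beta\Big(c(x)+\sum_j\pi_j(1-x(j))^+\Big).$$

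By repetition and Markov's inequality, either bound can be attained within a factor $1+\epsilon$ with high probability. Our algorithms also succeed with high probability.

The *asymptotic integrality gap* is at least $g$ if, for every $K$, some unit-cost instance in the class has $\mathsf{OPT}\ge g\cdot\mathsf{LP}+K$. Guessing a constant number of sets does not remove such a gap.

### 2.2 Submodular Rounding

The multilinear extension of a set function $\phi$ is its expected value $\Phi(p)$ on a random set with independent marginals $p$.

**Lemma 2.3 (Rounding Lemma, [BCK25, Lemma 3.1]).** *Fix $r$ and $\eta\in(0,1)$. Let $\phi_1,\dots,\phi_r$ be normalized monotone submodular functions with $\Phi_i(p)\ge B_i$. A randomized polynomial-time algorithm returns a set $X$ with*
$$\mathbb E[c(X)]\le c(p)+r\lceil 2\eta^{-2}\ln(r/\eta)\ln(1/\eta)\rceil\,c_{\max},$$
*such that for each $i$, $\phi_i(X)\ge(1-\eta)B_i$ with probability at least $1-\eta/r$.*

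## 3 Algorithmic Framework and Completion Lemma

### 3.1 Completion Lemma

Let $(x,z)$ be feasible for the LP and let $\tau\in(0,1)$. Define the *heavy* elements and their fractional deficits by
$$H=\{j:z_j\ge\tau\},\qquad \delta_i=\sum_{j\in H}A_{ij}(1-z_j).$$
For a collection $\mathcal T$, let $u_i$ be the total weight in row $i$ of the heavy elements that $\mathcal T$ leaves uncovered.

**Lemma 3.1.** *Fix $r,\tau,M_0$ and $\epsilon\in(0,1)$. There is a constant $K$ with the following property. Suppose that $1/(1-\tau)\le M\le M_0$ and $u_i\le M\delta_i$ for all $i$. Then $\mathcal T$ can be extended to a feasible solution, in randomized polynomial time, at extra cost at most*
$$\big(\tau^{-1}\ln M+\epsilon\big)c(x)+Kc_{\max}.$$

*Proof.* Let $C$ be the set of elements covered by $\mathcal T$. Since $b_i\le\sum_jA_{ij}z_j$, the residual requirement $b_i'=b_i-\sum_{j\in C}A_{ij}$ satisfies
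$$b_i'\le\sum_{j\notin C\cup H}A_{ij}z_j+u_i-\delta_i\le\sum_{j\notin C\cup H}A_{ij}z_j+(1-1/M)u_i .$$

Put $\mu=\tau^{-1}\ln M+\epsilon/2$ and $p_S=1-e^{-\mu x_S}$. Then $c(p)\le\mu c(x)$, and
$$1-e^{-\mu\tau}\ge(1+\epsilon')(1-1/M),\qquad\text{where } \epsilon'=(1-e^{-\epsilon\tau/2})/M_0 .$$
Independent sampling with marginals $p$ covers $j$ with probability at least $1-e^{-\mu z_j}$. For heavy $j$ this is at least $(1+\epsilon')(1-1/M)$. For any other $j$, concavity and $1-1/M\ge\tau$ give
$$1-e^{-\mu z_j}\ge(z_j/\tau)(1-e^{-\mu\tau})\ge(1+\epsilon')z_j .$$
Thus the residual coverage function of row $i$ has multilinear value at least $(1+\epsilon')b_i'$ at $p$.

Choose a constant $\epsilon_1\in(0,1)$ with $\epsilon_1\mu\le\epsilon/2$. Apply Lemma 2.3 with $\eta=\min\{\epsilon'/(1+\epsilon'),\epsilon_1/4\}$. Its output meets all residual requirements with probability at least $1-\eta$. Its cost is at most $1+\epsilon_1$ times the expected cost with probability at least $\epsilon_1/2$. Both events hold with probability at least $\epsilon_1/4$, so we repeat and keep the cheapest feasible output. ∎

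### 3.2 Algorithm Overview

Both algorithms use the four stages below, adapted from [BCK25].

- **Stage 1.** Guess a constant number of the most expensive sets of an optimal solution. Delete all costlier sets and all covered elements, and update the requirements.
- **Stage 2.** Solve the residual LP.
- **Stage 3.** Use the algorithm of the class to obtain a collection $\mathcal T$ for the heavy elements.
- **Stage 4.** Complete $\mathcal T$ by Lemma 3.1.

### 3.3 Analysis

**Lemma 3.2.** *Fix $r,\beta,\epsilon$. Given a feasible $(x,z)$, Stages 3 and 4 can be carried out at cost at most $(\alpha+\epsilon)c(x)+Kc_{\max}$, for a constant $K$. Here $\alpha=\rho(\beta)$ on a $\beta$-roundable class, and $\alpha=\beta+1+(1+1/r)\ln(r+1)$ on a $\beta$-LMP class.*

*Proof.* Assume $\epsilon<1$. If $c(x)=0$, take the support of $x$. Otherwise it suffices to prove the bound with $2\epsilon$ in place of $\epsilon$.

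*Roundable classes.* Take $M=\rho(\beta)$ and $\tau=1-1/M$. The vector $x/\tau$ fractionally covers $H$, so we can cover $H$ at cost at most $(\beta/\tau+\epsilon)c(x)$. All $u_i$ are then zero. Lemma 3.1 gives the bound, because $(\beta+\ln M)/\tau=(M-1)/\tau=M$.

*LMP classes.* Take $\tau=r/(r+1)$. Give non-heavy elements penalty zero, and give each $j\in H$ the penalty
$$\pi_j=\frac{c(x)}{\beta r}\sum_{i:\,\delta_i>0}\frac{A_{ij}}{\delta_i}.$$
If $j\in H$ has $A_{ij}>0$ in a row with $\delta_i=0$, add a further $3c(x)$ to $\pi_j$. Such an element has $z_j=1$. Hence the right side of the LMP guarantee is at most $(\beta+1)c(x)$.

Find $\mathcal T$ whose cost plus $\beta$ times its penalty is at most $(\beta+1+\epsilon)c(x)$. It must cover every element that received the further penalty, so $u_i=0$ whenever $\delta_i=0$. With $Z=\sum_{i:\delta_i>0}u_i/\delta_i$, we have
$$c(\mathcal T)\le(\beta+1+\epsilon-Z/r)\,c(x).$$
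In particular $Z\le r(\beta+2)$. Apply Lemma 3.1 with $M=\max\{Z,r+1\}$. The bound follows from
$$\tau^{-1}\ln M\le(1+1/r)\Big(\ln(r+1)+\frac Z{r+1}\Big)=(1+1/r)\ln(r+1)+\frac Zr.\qquad∎$$

*Proof of Theorems 1.1 and 1.3.* In Stage 1, guess the $\lceil K/\epsilon\rceil$ most expensive sets of an optimum. Smaller optima are found by enumeration. Let $G$ be the cost of the correct guess. The residual instance belongs to the class, has LP value at most $\mathsf{OPT}-G$, and satisfies $Kc_{\max}\le\epsilon G$. The total cost is at most
$$(1+\epsilon)G+(\alpha+\epsilon)(\mathsf{OPT}-G)\le(\alpha+\epsilon)\mathsf{OPT}.\qquad∎$$

## 4 Set Systems on an Odd Cycle

### 4.1 The Classes

Let $k=2\ell+1\ge3$, let $f=2h\ge40$, and let $t<f$ be a positive integer. Put
$$s=f-t,\qquad \Delta=f^7,\qquad \gamma=\frac{\ell+1}k=\frac12+\frac1{2k},$$
and assume
$$t\ge k(2+2\ln\Delta).\tag{1}$$
View $\mathbb Z_k$ as a cycle. Its maximum independent sets are exactly the $k$ sets
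$$I_i=\{i+1,i+3,\dots,i+2\ell-1\},\qquad i\in\mathbb Z_k .$$

**Definition 4.1.** In a member of $\mathcal C(k,f,t)$, every set is assigned a *group* in $\mathbb Z_k$. Every element is designated an *edge element* or a *sparse element*, subject to three rules.

- For some $g$, an edge element lies in at most $h$ sets of group $g$, at most $h$ sets of group $g+1$, and no other sets.
- A sparse element lies in at most $s$ sets.
- Each set contains at most $\Delta$ sparse elements.

If $2k$ divides $f$, let $q=2f/k$. The subclass $\mathcal C^*(k,f)\subseteq\mathcal C(k,f,f/k)$ has one more rule. For some $i$, each sparse element lies in at most $q$ sets of each group in $I_i$, and in no other sets. Note that $q\ell=s$ in this case.

Both classes are deletion-closed.

### 4.2 Algorithm Overview

Given $x\ge0$, put $y_S=fx_S$ and $\hat x_S=(y_S-1)^+/t$. Run the next two steps independently and return the union of their outputs.

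- **Threshold step.** Choose $i\in\mathbb Z_k$ and $a\in[0,1]$ uniformly. Set $\theta_g=2-a$ for $g\in I_i$, and $\theta_g=a$ otherwise. Take each set $S$ of group $g$ with $y_S\ge\theta_g$.
- **Sparse step.** Take each $S$ independently with probability $1-\Delta^{-2\hat x_S}$. Then, for each sparse element $j$ with $\hat x(j)\ge1/2$ that this sample misses, take one set $S\ni j$, chosen with probability $\hat x_S/\hat x(j)$.

### 4.3 Analysis

**Lemma 4.2.** *Under (1), $\mathcal C(k,f,t)$ is $\gamma f$-roundable and $\mathcal C^*(k,f)$ is $\gamma f$-LMP.*

*Proof.* **Cost.** The threshold step takes $S$ with probability at most
$$\gamma\min\{y_S,1\}+(1-\gamma)(y_S-1)^+=\gamma y_S-\frac{(y_S-1)^+}{k}.$$
In the sparse step, an element with $\hat x(j)\ge1/2$ is missed by the sample with probability at most $1/\Delta$. It then chooses $S$ with probability at most $2\hat x_S$. Since $S$ contains at most $\Delta$ sparse elements, this step takes $S$ with probability at most
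$$(2\ln\Delta+2)\hat x_S\le(y_S-1)^+/k,$$
by (1). In total, $S$ is taken with probability at most $\gamma fx_S$.

**Edge elements.** Let $y\ge y'$ be the largest values of $y_S$ among the sets containing $j$ in each of its two groups, with value $0$ if there is no such set. Then $x(j)\le(y+y')/2$.

The thresholds of adjacent groups sum to at most $2$. So $j$ is always covered if $y+y'\ge2$, and in particular if $x(j)\ge1$.

Suppose $y+y'<2$. With probability $1-\gamma$, the group attaining $y$ lies in $I_i$. Then $j$ is covered if $a<y'$ or $a\ge2-y$, which has probability $y'+(y-1)^+$. With probability $\gamma$ that group lies outside $I_i$, and $j$ is covered with probability at least $\min\{y,1\}$. These two quantities sum to $y+y'$. The second is at least $(y+y')/2$ and has weight $\gamma>1/2$. Hence $j$ is covered with probability at least $x(j)$.

**Sparse elements.** The sparse step always covers $j$ if $\hat x(j)\ge1/2$. Otherwise it covers $j$ with probability at least $1-e^{-2\hat x(j)}\ge\hat x(j)$. If $x(j)\ge1$, then
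$$\hat x(j)\ge(fx(j)-s)/t\ge1,$$
so $j$ is covered. This proves the first assertion.

Now consider $\mathcal C^*(k,f)$. Suppose $j$ lies in the groups of $I_{i'}$. For $g\in I_{i'}$, let $w_g$ be the largest value of $\min\{y_S,1\}$ over the sets of group $g$ containing $j$, or $0$ if there is none. Put $\check x_S=\min\{x_S,1/f\}$. Then
$$\check x(j)\le\frac2k\sum_{g\in I_{i'}}w_g,\qquad 1-\check x(j)\ge\frac tf,\qquad x(j)=\check x(j)+\frac tf\hat x(j).$$

A group $g$ belongs to neither $I_g$ nor $I_{g+1}$. So if $i\in\{g,g+1\}$, the threshold step covers $j$ with probability at least $w_g$. These pairs of indices are disjoint for distinct $g\in I_{i'}$. The threshold step therefore covers $j$ with probability at least $\check x(j)$.

If $\hat x(j)\ge1$, the sparse step covers $j$. Otherwise, by independence, $j$ stays uncovered with probability at most
$$(1-\check x(j))(1-\hat x(j))\le1-\check x(j)-\tfrac tf\hat x(j)=1-x(j).$$
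Every element is thus left uncovered with probability at most $(1-x(j))^+$. Together with the cost bound, this is the LMP guarantee. ∎

**Parameters for Theorem 1.2.** Given a large $\beta$, let $k$ be the least odd integer with $k\ge\ln\beta$. Let $f$ be the largest even integer with $\gamma f\le\beta$, and set
$$t=\lceil\ln^4f\rceil,\qquad \lambda=\ln f-5\ln\ln f .$$
Condition (1) holds, so $\mathcal C(k,f,t)$ is $\beta$-roundable. Also $\gamma f\ge\beta-2$, $\ln f=\ln\beta+O(1)$ and $\lambda/k=O(1)$. Consequently
$$\gamma f+(1-\gamma)\lambda\ge\beta+\tfrac12\ln\beta-\tfrac52\ln\ln\beta-O(1).\tag{2}$$
For large $\beta$, the right side exceeds $g(\beta)$ by more than any given absolute constant.

## 5 Integrality Gaps

### 5.1 Sampling Sparse Elements

We identify an element with the family of sets containing it. A collection *misses* the element if it contains none of those sets.

**Lemma 5.1.** *Suppose there are $m\ge3$ sets. Let $\mathcal D$ be a distribution over elements that lie in at most $f$ sets, where $f\ge40$. Suppose each set contains a random element of $\mathcal D$ with probability at most $2f/m$. Draw $n=f^2m$ independent elements, and discard those that lie in a set containing more than $f^6$ of them. With probability at least $0.9$, every collection $\mathcal A$ satisfies*
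$$\left|\frac{\#\{\text{retained elements missed by }\mathcal A\}}n-\Pr_{\mathcal D}[\mathcal A\text{ misses}]\right|\le\frac2f .$$

*Proof.* Before discarding, Hoeffding's inequality and a union bound give error at most $1/f$ for all $\mathcal A$, except with probability $2^{m+1}e^{-2m}\le0.05$.

Fix a sample and a set containing it. The expected number of other samples in that set is at most $2f^3$. By Markov's inequality and a union bound over its sets, the sample is discarded with probability at most $2/f^2$. So more than $n/f$ samples are discarded with probability at most $2/f\le0.05$. ∎

### 5.2 The Instances

Take $N$ unit-cost sets in each group, so $m=kN$. For every $g$, every $h$ sets of group $g$ and every $h$ sets of group $g+1$, create an edge element lying in exactly these $f$ sets. The vector $x\equiv1/f$ covers all edge elements and costs $kN/f$.

Suppose $\mathcal A$ covers all edge elements, and let $p_g$ be the fraction of group $g$ that it contains. The groups with at least $h$ unchosen sets form an independent set $J$. So $p_g\ge1-h/N$ for at least $\ell+1$ groups. Moreover,
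$$\frac{|\mathcal A|}{kN/f}=\frac fk\sum_gp_g .\tag{3}$$
In the next two proofs, $o(1)$ refers to $N\to\infty$.

*Proof of Theorem 1.2(1).* Use the parameters of Section 4.3. Let $\mathcal D$ choose a uniform group and then $s$ distinct uniform sets in it. Add the sparse elements given by Lemma 5.1. Set the outlier budget to $D=tn/f$, and repeat each edge element $D+1$ times.

The vector $x\equiv1/f$ covers each sparse element to the extent $1-t/f$, so it is LP-feasible. A feasible integral solution covers all edge elements, and misses an element of $\mathcal D$ with probability at most $(t+2)/f$. Hence every group satisfies
$$(1-p_g)^s\le k(t+2)/f+o(1)=O(e^{-\lambda}).$$
This gives $p_g\ge(\lambda-O(1))/f$ for all $g$. By (3), the ratio to the LP cost is at least $\gamma f+(1-\gamma)\lambda-O(1)$. Apply (2) and let $N$ grow. ∎

*Proof of Theorem 1.4.* Let $k=r-1$ and $f=2k\beta/r$. Then $\gamma f=\beta$ and $2k$ divides $f$. Condition (1) holds with $t=f/k$ for large $\beta$, so $\mathcal C^*(k,f)$ is $\beta$-LMP.

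The edge elements form one color, which must be covered completely. For each $i\in\mathbb Z_k$, let $\mathcal D_i$ choose $q$ distinct uniform sets from each group of $I_i$. The elements given by Lemma 5.1 for $\mathcal D_i$ form a color with outlier budget $n/k$. Each set contains at most $kf^6\le\Delta$ sparse elements. The vector $x\equiv1/f$ is LP-feasible, because $s/f=1-1/k$.

Consider a feasible integral solution. If $|J|<\ell$, then (3) is at least $\beta+f/k-o(1)$, which suffices for large $\beta$. Otherwise $J=I_i$ for some $i$. The budget of color $i$ gives
$$\prod_{g\in I_i}(1-p_g)^q\le\frac1k+\frac2f+o(1)\le\frac2k .$$
Since $\prod(1-p_g)\ge1-\sum p_g$, we get $\sum_{g\in I_i}p_g\ge1-(2/k)^{1/q}$. Thus (3) is at least
$$\beta+\frac q2\big(1-(2/k)^{1/q}\big)-o(1).$$
As $\beta$ grows, the middle term tends to $\frac12\ln(k/2)$, which exceeds $\frac12\ln r-\frac12$. Letting $N$ grow finishes the proof. ∎

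## 6 Hardness of Partial Set Cover

This section proves Theorem 1.2(2), using the parameters of Section 4.3. Throughout, $f$ is sufficiently large and $O(\cdot)$ hides absolute constants.

### 6.1 Preliminaries

We use the Unique Games Conjecture [Kho02] in its standard regular form. An instance is a biregular bipartite graph $(U,V,E)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\Lambda$ satisfies the edge $uv$ if $\pi_{uv}(\Lambda(v))=\Lambda(u)$. The conjecture says that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases.

- **Yes:** some labeling satisfies at least a $1-\zeta$ fraction of the edges.
- **No:** every labeling satisfies at most a $\zeta$ fraction.

For a function $F$ on a product space, $\mathrm{Inf}_l^{\le d}(F)$ is the total squared norm of the Efron–Stein components that involve coordinate $l$ and at most $d$ coordinates in all. It is convex in $F$. If $F$ takes values in $[0,1]$, each such influence is at most $1$ and their sum is at most $d$. Call $F$ *$(d,\sigma)$-regular* if all of them are at most $\sigma$.

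The *maximal correlation* of a pair $(X,Y)$ is the maximum of $\sqrt{\operatorname{Var}\mathbb E[\varphi(X)\mid Y]}$ over functions $\varphi$ of mean zero and variance one.

Take two standard Gaussians with correlation $\kappa\in[0,1)$. Let $\overline\Gamma_\kappa(a,b)$ be the probability that they lie in their lower tails of measures $a$ and $b$, respectively. Let $\underline\Gamma_\kappa(a,b)$ be the same probability with the second tail replaced by the upper tail. Both functions are nondecreasing in $a$ and $b$, and positive for $a,b>0$. Gaussian two-function hypercontractivity [O'D14] gives
$$\overline\Gamma_\kappa(a,b)\le(ab)^{1/(1+\kappa)}.\tag{4}$$

**Theorem 6.1 (Mossel [Mos10, Theorem 1.14 and Proposition 1.15], for two functions).** *Let $(X,Y)$ be finitely valued, with maximal correlation at most $\kappa<1$. For every $\omega>0$ there are $d$ and $\sigma>0$ such that the following holds for every $R$. Let $(\mathbf X,\mathbf Y)$ consist of $R$ independent copies of $(X,Y)$. Let $F(\mathbf X)$ and $G(\mathbf Y)$ take values in $[0,1]$, with $F$ being $(d,\sigma)$-regular. Then*
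$$\underline\Gamma_\kappa(\mathbb EF,\mathbb EG)-\omega\ \le\ \mathbb E[FG]\ \le\ \overline\Gamma_\kappa(\mathbb EF,\mathbb EG)+\omega .$$

Let $Q=f-1$. We use two distributions on tuples of points of $[Q]^R$. Both are independent across the coordinates $l\in[R]$.

- Under $\mathcal E$, the column $(\xi^1_l,\dots,\xi^f_l)$ is a uniform surjection $[f]\to[Q]$.
- Under $\mathcal P$, the column $(\xi^1_l,\dots,\xi^s_l)$ is a uniform injection $[s]\to[Q]$.

In both cases each point $\xi^j$ is uniform in $[Q]^R$.

**Lemma 6.2.** *There are $\nu,\sigma>0$ and $d$, depending only on $f$, such that the following holds for all $R$ and all $(d,\sigma)$-regular $F,F':[Q]^R\to[0,1]$.*

*(a) If $\mathbb EF,\mathbb EF'\ge1/f$, then*
$$\mathbb E_{\mathcal E}\Big[\prod_{j\le h}F(\xi^j)\prod_{j>h}F'(\xi^j)\Big]\ge\nu .$$

*(b) If $\mathbb EF\ge1-\lambda/f$, then*
$$\mathbb E_{\mathcal P}\Big[\prod_{j\le s}F(\xi^j)\Big]\ge e^{-5}\,\frac{\ln^5f}f .$$

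*Proof.* We apply Theorem 6.1 to pairs in which $Y$ is the first $j$ entries of a column and $X$ is the next entry. There are finitely many such applications, so we take the largest $d$ and the smallest $\sigma$ that they require.

(a) For every $j<f$, the first $j$ entries are distinct with positive probability. Given such entries, the next entry can be any symbol. So no nonconstant function of $X$ is determined by $Y$. By compactness, all these pairs have maximal correlation at most some $\kappa<1$.

Define $\nu_1=1/f$ and $\nu_{j+1}=\frac12\underline\Gamma_\kappa(1/f,\nu_j)$. This sequence is positive and decreasing. Apply Theorem 6.1 with $\omega=\nu_f$, taking $G$ to be the product of the first $j$ factors. By induction, that product has expectation at least $\nu_j$. Take $\nu=\nu_f$.

(b) Let $1\le j<s$, and let $\varphi$ have mean zero and variance one on $[Q]$. For an injection,
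$$\mathbb E[\varphi(X)\mid Y]=-\frac1{Q-j}\sum_{i\le j}\varphi(Y_i).$$
Its variance is
$$\frac{j}{(Q-1)(Q-j)}\le\frac1{Q-j}\le\frac1t .$$
So the maximal correlation is at most $\kappa=1/\ln^2f$.

Let $P_j=\mathbb E\prod_{i\le j}F(\xi^i)$, with $P_0=1$. Suppose $P_j\ge1/f$. Apply Theorem 6.1, with $\omega=f^{-2}$, to $1-F$ and the product of the first $j$ factors. Using (4) and $f^{-2}\le P_j\lambda/f\le1$, we obtain
$$P_j-P_{j+1}\le\Big(\frac{P_j\lambda}f\Big)^{1/(1+\kappa)}+\frac1{f^2}\le P_j\,\frac{\lambda f^{2\kappa}+1}f\le P_j\,\frac{\lambda+4}f .$$
The last step uses $\lambda\le\ln f$ and $f^{2\kappa}=e^{2/\ln f}\le1+3/\ln f$. The resulting inequality also holds for $j=0$, directly from the hypothesis. For large $f$,
$$\Big(1-\frac{\lambda+4}f\Big)^f\ge e^{-\lambda-5}=e^{-5}\frac{\ln^5f}f\ge\frac1f .$$
So the condition $P_j\ge1/f$ is maintained, and induction proves (b). ∎

### 6.2 Reduction Overview

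Take $\nu,\sigma,d$ from Lemma 6.2 and put $W=\lceil2kf/\nu\rceil$. Fix
$$0<\zeta<\min\Big\{\frac1{10Wf^2},\ \frac{\sigma^2}{4kdf}\Big\},$$
and start from a Unique Games instance with this $\zeta$.

**Sets.** Create a unit-cost set $(g,v,\xi)$ in group $g$ for every $g\in\mathbb Z_k$, $v\in V$ and $\xi\in[Q]^R$. Thus $m=k|V|Q^R$. Put $n=f^2m$.

**Tests.** Each test first chooses $u\in U$ and $g\in\mathbb Z_k$ uniformly, and independent uniform neighbors $v_1,v_2,\dots$ of $u$.

- The *edge test* draws $(\xi^j)_{j\le f}$ from $\mathcal E$. Its element lies in $(g,v_j,\xi^j\circ\pi_{uv_j})$ for $j\le h$, and in $(g+1,v_j,\xi^j\circ\pi_{uv_j})$ for $j>h$.
- The *sparse test* draws $(\xi^j)_{j\le s}$ from $\mathcal P$. Its element lies in $(g,v_j,\xi^j\circ\pi_{uv_j})$ for $j\le s$.

**Elements.** Draw $Wn$ independent edge elements from the edge test. Draw the sparse elements from the sparse test by Lemma 5.1. That lemma applies because, by biregularity, each queried set is uniform among the $m$ sets. Set the outlier budget to
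$$D=(t+4)n/f<n .$$

The reduction takes randomized polynomial time, and its output always belongs to $\mathcal C(k,f,t)$.

### 6.3 Analysis

**Lemma 6.3.** *In the Yes case, with probability at least $0.8$, there is a feasible solution with $m/Q$ sets.*

*Proof.* Let $\Lambda$ satisfy a $1-\zeta$ fraction of the edges. Take all sets $(g,v,\xi)$ with $\xi_{\Lambda(v)}=1$. There are $m/Q$ of them.

In either test, all sampled edges $uv_j$ are satisfied with probability at least $1-f\zeta$. In that event, the $j$-th queried set is in our solution exactly when $\xi^j_{\Lambda(u)}=1$. This happens for some $j$ with probability $1$ in the edge test, and with probability $s/Q$ in the sparse test.

The expected number of missed edge elements is therefore at most $Wnf\zeta\le n/(10f)$. With probability at least $0.9$, at most $n/f$ are missed.

The sparse test is missed with probability at most $t/f+f\zeta\le(t+1)/f$. By Lemma 5.1, with probability at least $0.9$, at most $(t+3)n/f$ sparse elements are missed. The total is at most $D$. ∎

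**Lemma 6.4.** *In the No case, with probability at least $0.8$, every feasible solution $\mathcal A$ satisfies*
$$f|\mathcal A|/m\ge\gamma f+(1-\gamma)\lambda-O(1).$$

*Proof.* **From the instance to the tests.** Suppose a collection misses the edge test with probability more than $\nu/(kf)$. Then it misses at least $2n$ edge elements in expectation. By the Chernoff bound, it misses at most $n$ of them with probability at most $e^{-n/4}$. Take a union bound over the $2^m$ collections and combine it with Lemma 5.1. With probability at least $0.8$, every feasible $\mathcal A$ satisfies
$$\Pr[\text{edge test missed}]\le\frac\nu{kf},\qquad \Pr[\text{sparse test missed}]\le\frac{t+6}f .\tag{5}$$

Fix such an $\mathcal A$. Let $F_v^g(\xi)$ be the indicator that $(g,v,\xi)\notin\mathcal A$. For $u\in U$, define
$$F_u^g(\xi)=\mathbb E_{v\sim u}F_v^g(\xi\circ\pi_{uv}),\qquad p_u^g=1-\mathbb EF_u^g .$$
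By biregularity, $|\mathcal A|/m=\mathbb E_{u,g}\,p_u^g$. The neighbors in each test are independent. So, given $(u,g)$, the two miss probabilities are exactly the expectations in Lemma 6.2, with $F=F_u^g$ and $F'=F_u^{g+1}$.

**Most vertices are regular.** Call $u$ *irregular* if some $F_u^g$ is not $(d,\sigma)$-regular. Label such a vertex with a coordinate $l$ for which $\mathrm{Inf}_l^{\le d}(F_u^g)>\sigma$. By convexity, at least a $\sigma/2$ fraction of its neighbors $v$ satisfy
$$\mathrm{Inf}^{\le d}_{\pi_{uv}^{-1}(l)}(F_v^g)\ge\sigma/2 .$$

Each $v$ has at most $2kd/\sigma$ coordinates whose influence is at least $\sigma/2$ in one of its $k$ functions. Label $v$ with a uniform such coordinate, if there is one. If at least a $1/f$ fraction of $U$ were irregular, this labeling would satisfy, in expectation, at least a $\sigma^2/(4kdf)>\zeta$ fraction of the edges. So less than a $1/f$ fraction of $U$ is irregular.

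**The edge test forces whole groups.** Call $u$ *good* if it is not irregular and, for every $g$, the edge test conditioned on $(u,g)$ is missed with probability less than $\nu$. By (5) and Markov's inequality, at least a $1-2/f$ fraction of $U$ is good.

For a good $u$, Lemma 6.2(a) shows that the groups with $\mathbb EF_u^g\ge1/f$ form an independent set in the cycle. At least $\ell+1$ groups lie outside this set. Hence
$$\Pr_{u,g}[\,p_u^g>1-1/f\,]\ge\gamma-2/f .\tag{6}$$

**The sparse test forces a logarithmic cost elsewhere.** Suppose $u$ is good and $p_u^g\le\lambda/f$. By Lemma 6.2(b), the sparse test conditioned on $(u,g)$ is missed with probability at least $e^{-5}\ln^5f/f$. By (5), such pairs have probability at most $e^5(t+6)/\ln^5f=O(1/\ln f)$. Therefore
$$\Pr_{u,g}[\,p_u^g>\lambda/f\,]\ge1-O(1/\ln f).\tag{7}$$

Combining (6) and (7),
$$\frac{f|\mathcal A|}m\ge\lambda\big(1-O(1/\ln f)\big)+(f-1-\lambda)\Big(\gamma-\frac2f\Big)=\gamma f+(1-\gamma)\lambda-O(1).\qquad∎$$

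*Proof of Theorem 1.2(2).* By Lemmas 6.3 and 6.4, the ratio between the No and Yes bounds is at least
$$\frac Qf\big(\gamma f+(1-\gamma)\lambda-O(1)\big)=\gamma f+(1-\gamma)\lambda-O(1).$$
By (2), this exceeds $g(\beta)$ for large $\beta$. The instances belong to $\mathcal C(k,f,t)$, which is $\beta$-roundable by Lemma 4.2. A randomized $g(\beta)$-approximation on this class would therefore distinguish the two cases of Unique Games with bounded error. Under the conjecture, this implies $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
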